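# A Pure Dual for Transcendental Geometric Programs Without Bounds on the Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transcendental geometric program is a geometric program in which $p$ of the variables also occur as exponents. Lidor's dual for it contains primal variables and describes only stationary points. For every such program and every $0<\epsilon\le1$ we construct a dual with no primal variables. It consists of $O(\epsilon^{-p/2}\log^p(2/\epsilon))$ ideal chemical equilibrium problems, whose dimensions are bounded independently of $\epsilon$.

The dual value is a global lower bound. It converges, with an explicit error estimate, to the primal subinfimum, the limit of the infima as the constraints are relaxed by a vanishing amount. The exponents are arbitrary real numbers. No convexity, superconsistency, attainment or boundedness is assumed.

The subinfimum equals the infimum for unconstrained programs, and for all but finitely many values of the common right-hand side of the constraints. Where the two differ, no bounded set of Lagrange multipliers proves a better bound. The exponent $p/2$ is best possible among methods that cover the feasible set by sets convex in the transcendental variables and their logarithms.

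## 1. INTRODUCTION

The dual of a geometric program is the problem of minimizing an ideal free energy under linear mass balances. It contains no primal variables, and each of its feasible points bounds the primal minimum. The purpose of this paper is to recover these properties for *transcendental* programs, in which a variable $\theta$ may enter both as a power $\theta^b$ and as an exponential $e^{d\theta}$.

These programs were introduced by Lidor [10, Chapter 8]; see also Lidor and Wilde [11]. Lidor's duality theorem [10, Theorem 8.5] assumes that the primal is superconsistent and attains its minimum. It produces a dual feasible point with the same value. As he points out, this dual retains the primal variables $\theta$, requires them to be primal feasible, and expresses only necessary conditions. Its optimal value need not be the primal minimum (Example 2.1).

General global methods apply when the variables are bounded. They include the branch and bound method of Falk and Soland [5], Geoffrion's decomposition [7], and the approximate decision procedure of Gao, Avigad and Clarke [6]. Vavasis [17] showed that $O(\epsilon^{-p/2})$ convex subproblems suffice for a quadratic with $p$ negative eigenvalues on a polytope. The closest modern duality theory is the relative entropy hierarchy of Chandrasekaran and Shah [1]. Dressler and Murray [3] obtained a complete hierarchy of this kind for arbitrary real exponents. Their theorem concerns signomials on compact sets, and it does not admit $\theta^b$ together with $e^{d\theta}$.

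Removing the bounds is the main difficulty. Consider minimizing $1+\theta_1^{-1}$ subject to $e^{\theta_\ell}\le\theta_{\ell+1}$ for $\ell<p$. At a feasible point within $\epsilon$ of the infimum, $\theta_p$ is at least a $(p-1)$-fold exponential of $1/\epsilon$. A box containing such a point is enormous, and a bound proved on a box says nothing outside it.

Our main result, Theorem 4.3, gives a finite pure dual that is valid on the whole positive orthant. For every transcendental program its value converges to the subinfimum. This is the quantity that Duffin, Peterson and Zener [4] identified with the dual value in ordinary geometric programming. The size of the dual has the exponent $p/2$ familiar from the bounded case. We know of no earlier convergent scheme of finite convex duals for these programs without bounds.

Several ideas are borrowed. Ordering exponentials and separating them at large gaps comes from Semenov's decision procedure for integer arithmetic with $2^x$ [15], refined by Chistikov, Mansutti and Starchak [2]. Rescaling to describe behavior at infinity is used, with a single scale, in polynomial optimization [9]. The second-order grid is that of [17], and the lower bound uses a midpoint argument as in Lubin, Vielma and Zadik [12]. The new ingredients are a relaxation with one rescaled copy of the variables for each scale, and Lemma 4.2. That lemma turns any point of the relaxation into a nearly as good point of the original program.

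Section 2 formulates the problem, and Section 3 constructs the dual. Section 4 proves the duality theorem. Section 5 treats the gap between infimum and subinfimum, and the size of the dual.

## 2. FORMULATION AND BASIC CONCEPTS

### 2.1 Notation and the Primal Program

A prime denotes transposition, $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is a vector of ones. The nonempty sets $\langle0\rangle,\dots,\langle K\rangle$ partition $\{1,\dots,n\}$. For positive $t\in\mathbb R^m$ and $\theta\in\mathbb R^p$, with $p\ge1$, let

$$g_k(t,\theta)=\sum_{j\in\langle k\rangle}C_j\prod_{i=1}^m t_i^{a_{ij}}\prod_{\ell=1}^p\theta_\ell^{b_{\ell j}}e^{d_{\ell j}\theta_\ell}.$$

Here $C_j>0$, and the exponent matrices $A,B,D$ are real.

**Program PTP.** Minimize $g_0(t,\theta)$ subject to $g_k(t,\theta)\le1$ for $k=1,\dots,K$, and $t,\theta>0$.

Let $M(\rho)\in[0,\infty]$ be the infimum when the constraints are replaced by $g_k\le e^\rho$. The *infimum* and *subinfimum* of PTP are

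$$M=M(0),\qquad \underline M=\lim_{\rho\downarrow0}M(\rho)\le M.$$

We treat $z=\log t$, $y=\log\theta$ and $\theta$ as independent coordinates. For any $x=(z,y,\theta)\in\mathbb R^{m+2p}$ put

$$w(x)=A'z+B'y+D'\theta,\qquad G_k(x)=\sum_{j\in\langle k\rangle}C_je^{w_j(x)}.$$

Each $\log G_k$ is convex. We call $x$ *exact* if $\theta_\ell=e^{y_\ell}$ for all $\ell$. At exact points $G_k=g_k$.

### 2.2 Lidor's Dual

For $\delta\ge0$ define, with $0^0=1$,

$$\lambda_k=\sum_{j\in\langle k\rangle}\delta_j,\qquad v(\delta)=\prod_j(C_j/\delta_j)^{\delta_j}\prod_k\lambda_k^{\lambda_k}.\tag{1}$$

Lidor's program DTP minimizes, over primal feasible $\theta$, the maximum of $v(\delta)\prod_\ell\theta_\ell^{B_\ell\delta}e^{\theta_\ell D_\ell\delta}$ subject to

$$\lambda_0=1,\qquad A\delta=0,\qquad B_\ell\delta+\theta_\ell D_\ell\delta=0\quad(\ell=1,\dots,p).\tag{2}$$

Here $B_\ell$ and $D_\ell$ are rows of $B$ and $D$.

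**Example 2.1.** Let $g_0=\theta^{-1}+e^\theta$, with no constraints. The minimum is attained and is at least $3$. Conditions (2) force $\delta=(\theta,1)/(1+\theta)$. The dual function is then

$$\left(\frac{1+\theta}{\theta^2}\right)^{\theta/(1+\theta)}\left((1+\theta)e^\theta\right)^{1/(1+\theta)},$$

which tends to $1$ as $\theta\to0$. Thus DTP has a gap even for this convex program.

### 2.3 Hoffman's Theorem

**Theorem 2.2** (Hoffman [8]). *For every real matrix $H$ there is a constant $\kappa(H)$ with the following property. For every $b$ such that $\{\xi:H\xi\le b\}$ is nonempty, each vector $\xi$ lies within distance $\kappa(H)\|(H\xi-b)_+\|$ of this set.*

In particular, a solvable system $H\xi\le b$ has a solution of norm at most $\kappa(H)\|b\|$. Repeating a row of $H$ does not affect the constant.

## 3. THE PURE DUAL PROGRAM

### 3.1 Scales and Patterns

Fix $0<\epsilon\le1$. Partition $\{1,\dots,p\}$ into sets $S,I_0,I_1,\dots,I_s$, where $s\ge0$ and only $S$ and $I_0$ may be empty. The variables in $S$ are to be very small and those in $I_0$ moderate. The sets $I_1,\dots,I_s$ represent successively larger scales $e^{Y_1},\dots,e^{Y_s}$.

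Put $Y_0=0$. For $\xi=(z,y,\theta,Y_1,\dots,Y_s)$ consider the system

$$w(x)\le c\mathbf 1,\tag{3}$$

$$y_\ell\le-R,\qquad 0\le\theta_\ell\le e^{-R}\qquad(\ell\in S),\tag{4}$$

$$\alpha_\ell\le y_\ell-Y_q\le\alpha_\ell+h\qquad(\ell\in I_q,\ 0\le q\le s),\tag{5}$$

$$Y_q\ge R,\qquad Y_q\ge y_\ell+R\ \text{ for }\ell\in I_{q-1}\qquad(1\le q\le s).\tag{6}$$

Write it as $E\xi\le f$. The constants $c,R,h,\alpha_\ell$ occur only in $f$. The matrix $E$ depends only on $A,B,D$ and the partition.

Let $\kappa\ge1$ bound the Hoffman constant of every matrix formed from rows of one such $E$ and from unit vectors of either sign. Apart from repeated rows there are finitely many of these matrices, so $\kappa$ depends only on $A,B,D$. Set

$$\beta=\max\Big\{1,\ \max_j\sum_\ell|b_{\ell j}|\Big\},\qquad \gamma=\max_j\sum_\ell|d_{\ell j}|,$$

$$c=1+\frac1\epsilon+\log n+\max_j|\log C_j|,\qquad h=\sqrt{\frac{\epsilon}{24\beta}},$$

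$$R=2\log\frac{48\kappa(\beta+\gamma)(c+p+1)}{\epsilon},\qquad F=c+pR+1,\qquad \eta=Fe^{-R}.$$

Since $1\le R\le e^{R/2}$, we have $\eta\le(c+p+1)e^{-R/2}$. Consequently

$$2\kappa\eta\le h^2\le\tfrac1{24},\qquad 6\beta h^2+\gamma e^{-R}\le\epsilon/2.\tag{7}$$

A *pattern* $\sigma$ is a partition as above, together with numbers $\alpha_\ell\in h\mathbb Z$ for $\ell\notin S$. We require $-R-h\le\alpha_\ell\le pR$ on $I_0$, and $0\le\alpha_\ell\le pR$ on $I_1,\dots,I_s$. For every pattern, $\|f\|\le F$.

### 3.2 The Polyhedron of a Pattern

For each $q=1,\dots,s$ introduce a new vector $\xi^q$ of the same form as $\xi$, with coordinates marked by the superscript $q$. It stands for $e^{-Y_q}\xi$, but we impose only the linear conditions

$$E\xi^q\le\eta\mathbf 1,\qquad Y^q_q\le\eta,\qquad |\theta^q_\ell|\le\eta\quad(\ell\in I_0\cup\dots\cup I_{q-1}).\tag{8}$$

With $\xi^0=\xi$, the copies are tied to $\xi$ by

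$$0\le e^{-\alpha_\ell}\theta_\ell^q-1-(y_\ell-Y_q-\alpha_\ell)\le h^2\qquad(\ell\in I_q,\ 0\le q\le s).\tag{9}$$

In (9), $y_\ell$ and $Y_q$ are coordinates of $\xi$.

Let $Q_\sigma=\{X:L_\sigma X\le\psi_\sigma\}$ be the set of $X=(\xi,\xi^1,\dots,\xi^s)$ satisfying (3)–(6), (8) and (9). The matrix $L_\sigma$ has at most $(p+1)(n+6p+1)$ rows and $(p+1)(m+3p)$ columns. For $X\in Q_\sigma$, the letter $x$ denotes the part $(z,y,\theta)$ of $\xi$.

### 3.3 The Dual

To keep the dual consistent, we add a constant term to the objective, making it $1+G_0$. This term has index $0$, with $C_0=1$ and $w_0=0$. Thus $\delta=(\delta_0,\dots,\delta_n)$, and $\delta_0$ is counted in $\lambda_0$ and in (1). Define $W$ by $WX=(0,w(x))$.

**Program DP($\sigma$).** Maximize $v(\delta)\exp(-\psi_\sigma'\nu)-1$ subject to

$$\lambda_0=1,\qquad W'\delta+L_\sigma'\nu=0,\qquad \delta\ge0,\ \nu\ge0.\tag{10}$$

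Let $V_\sigma$ be the supremum. The point $\delta=(1,0,\dots,0)$, $\nu=0$ is feasible, so $V_\sigma\in[0,\infty]$. The *pure dual* is the collection of these programs, and its value is

$$V_\epsilon=\min\Big\{e^{1/\epsilon},\ \min_\sigma V_\sigma\Big\}.$$

The next lemma is ordinary geometric programming duality [4]. We prove it because we need the linear constraints to remain unperturbed.

**Lemma 3.1.**

(i) *If $X\in Q_\sigma$ and $(\delta,\nu)$ satisfies (10), then*
$$(1+G_0(x))\prod_{k\ge1}G_k(x)^{\lambda_k}\ge v(\delta)\exp(-\psi_\sigma'\nu).$$

(ii) *If $V_\sigma<\mu<\infty$ and $\rho>0$, some $X\in Q_\sigma$ has $G_0(x)<\mu$ and $G_k(x)<e^\rho$ for all $k\ge1$.*

*Proof.* For $\lambda\ge0$ with $\lambda_0=1$, the geometric inequality and its equality case give

$$\Phi_\lambda(X):=\log(1+G_0(x))+\sum_{k\ge1}\lambda_k\log G_k(x)=\max_\delta\,[\log v(\delta)+\delta'WX].\tag{11}$$

The maximum is over the compact convex set of $\delta\ge0$ with sums $\lambda_k$. Under (10) we have $\delta'WX=-\nu'L_\sigma X\ge-\nu'\psi_\sigma$. This proves (i).

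For (ii), suppose that no such $X$ exists. We show that $V_\sigma\ge\mu$.

If $Q_\sigma$ is empty, Farkas' lemma gives $\nu\ge0$ with $L_\sigma'\nu=0$ and $\psi_\sigma'\nu<0$. Its multiples, with $\delta=(1,0,\dots,0)$, show that $V_\sigma=\infty$.

Otherwise the convex theorem of the alternative [13, Theorem 21.1] gives $\pi_0,\dots,\pi_K\ge0$, not all zero, such that on $Q_\sigma$

$$\pi_0\log\frac{1+G_0}{1+\mu}+\sum_{k\ge1}\pi_k(\log G_k-\rho)\ge0.$$

If $\pi_0>0$, take $\lambda_k=\pi_k/\pi_0$. If $\pi_0=0$, then $\sum\pi_k\log G_k\ge\rho\sum\pi_k>0$, and we take $(\lambda_1,\dots,\lambda_K)$ to be a large multiple of $(\pi_1,\dots,\pi_K)$. In both cases $\Phi_\lambda\ge\log(1+\mu)$ on $Q_\sigma$.

The bracket in (11) is continuous, concave in $\delta$, and affine in $X$. By the minimax theorem [13, Corollary 37.3.2] and compactness, a single $\delta$ satisfies

$$\log v(\delta)+\delta'WX\ge\log(1+\mu)\quad\text{for all }X\in Q_\sigma.$$

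Linear programming duality now supplies $\nu$ satisfying (10) with $-\psi_\sigma'\nu=\min_{Q_\sigma}\delta'WX$. Hence $V_\sigma\ge\mu$. □

### 3.4 Interpreting the Dual

Program DP($\sigma$) minimizes

$$\sum_k\sum_{j\in\langle k\rangle}\delta_j\Big(-\log C_j+\log\frac{\delta_j}{\lambda_k}\Big)+\psi_\sigma'\nu$$

under linear equations. This is an abstract ideal chemical equilibrium problem in the sense of [10]. Each $\nu_i$ is the amount of a species that forms a pure phase, and (10) gives the mass balances.

Lidor's conditions reappear in (10). Let $\delta^0$ be $(\delta_1,\dots,\delta_n)$ plus the multipliers of (3). For $q\ge1$, let $\delta^q$ be the multipliers of the corresponding rows of (8). The columns of $z^q$ give $A\delta^q=0$. For $\ell\in I_q$, the columns of $y_\ell$ and $\theta_\ell^q$ show that

$$B_\ell\delta^0+e^{\alpha_\ell}D_\ell\delta^q$$

is a signed sum of multipliers of (5) and (6). Compared with (2), a known constant has replaced $\theta_\ell$, and each scale has its own dual vector.

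## 4. DUALITY THEORY

### 4.1 Covering the Exact Points

We shall use the elementary inequality

$$0\le e^u-1-u\le h^2\qquad(0\le u\le h\le1).\tag{12}$$

**Lemma 4.1.** *Every exact $x$ with $w(x)\le c\mathbf 1$ extends to a point of some $Q_\sigma$.*

*Proof.* Let $S=\{\ell:y_\ell\le-R\}$. List $0$ and the positive $y_\ell$ in increasing order. Cut the list wherever consecutive entries differ by at least $R$. Let $I_0$ consist of the indices in the first piece and those with $-R<y_\ell\le0$. The later pieces give $I_1,\dots,I_s$. For $q\ge1$ put $Y_q=\min_{\ell\in I_q}y_\ell$.

The offsets $y_\ell-Y_q$ lie in $(-R,pR)$ for $q=0$, and in $[0,pR)$ for $q\ge1$. Round them down to multiples $\alpha_\ell$ of $h$. This defines a pattern for which (3)–(6) hold.

Put $\xi^q=e^{-Y_q}\xi$. For $q\ge1$ we have $Y_q\ge R\ge1$. Hence

$$E\xi^q\le e^{-Y_q}f\le\eta\mathbf 1,\qquad Y_q^q=Y_qe^{-Y_q}\le Re^{-R}\le\eta.$$

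For $\ell\in I_0\cup\dots\cup I_{q-1}$ we have $0<\theta_\ell^q=e^{y_\ell-Y_q}\le e^{-R}\le\eta$. This proves (8). Finally, (9) is (12) with $u=y_\ell-Y_q-\alpha_\ell$. □

### 4.2 Recovering an Exact Point

A point of $Q_\sigma$ may be far from every exact point. We therefore construct a new point, one scale at a time.

**Lemma 4.2** (main lemma). *Let $X\in Q_\sigma$, and put $\omega_j=\max\{w_j(x),-c\}$. There is an exact $\tilde x$ with $w(\tilde x)\le\omega+(\epsilon/2)\mathbf 1$.*

*Proof.* We write $y_\ell(\zeta)$, $\theta_\ell(\zeta)$ and $Y_q(\zeta)$ for the coordinates of a vector $\zeta$ of the same form as $\xi$. For $\ell\in I_q$ let $o_\ell=y_\ell(\xi)-Y_q(\xi)$. Then $|o_\ell|\le F$, and $o_\ell\ge0$ when $q\ge1$. By (5), (9) and (12),

$$|\theta_\ell^qe^{-o_\ell}-1|\le h^2\qquad(\ell\in I_q,\ 0\le q\le s).\tag{13}$$

*Step 1: a small starting point.* Let $P$ be the polyhedron of all $\zeta$ that satisfy $w\le\omega$, (4), (6), and

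$$y_\ell(\zeta)-Y_q(\zeta)=o_\ell\quad(\ell\in I_q,\ 0\le q\le s),\qquad \theta_\ell(\zeta)=\theta_\ell(\xi)\quad(\ell\in I_0).$$

It contains $\xi$. Let $U_0$ be the largest of $1$ and the numbers $e^{o_\ell}$, $\ell\in I_0$. By (3), $\|\omega\|\le c$. Together with (13), this bounds all right-hand sides defining $P$ by $\max\{F,2U_0\}\le FU_0$ in absolute value. Hoffman's theorem gives $\zeta^0\in P$ with

$$\|\zeta^0\|\le\kappa FU_0.\tag{14}$$

*Step 2: a direction for each scale.* For $q\ge1$, let $T_q$ be the cone defined by (8) with $\eta$ replaced by $0$. Let $r\in T_q$. The homogeneous form of (5) gives $y_\ell(r)=Y_i(r)$ for $\ell\in I_i$. The homogeneous form of (6) then gives $0\le Y_1(r)\le\dots\le Y_s(r)$. Since $Y_q(r)\le0$, we obtain

$$\begin{aligned}&Y_1(r)=\dots=Y_q(r)=0,\\ &y_\ell(r)=0\ \text{ on }I_0\cup\dots\cup I_q,\\ &\theta_\ell(r)=0\ \text{ on }I_0\cup\dots\cup I_{q-1}.\end{aligned}\tag{15}$$

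Moreover $P+T_q\subseteq P$, because $Er\le0$ and $\theta_\ell(r)=0$ on $I_0$.

By Hoffman's theorem and (7), some $\hat r\in T_q$ lies within $\kappa\eta\le h^2$ of $\xi^q$. Since $o_\ell\ge0$ on $I_q$, (13) gives $|\theta_\ell(\hat r)e^{-o_\ell}-1|\le2h^2$ there. Apply Hoffman's theorem again, to the system consisting of $r\in T_q$ and $\theta_\ell(r)=\theta_\ell(\hat r)$ for $\ell\in I_q$. We get $r^q\in T_q$ with

$$|\theta_\ell(r^q)e^{-o_\ell}-1|\le2h^2\quad(\ell\in I_q),\qquad \|r^q\|\le2\kappa\max_{\ell\in I_q}e^{o_\ell}.\tag{16}$$

*Step 3: raising the scales in order.* Define

$$\zeta^q=\zeta^{q-1}+\exp\big(Y_q(\zeta^{q-1})\big)\,r^q,\qquad q=1,\dots,s.$$

All these points lie in $P$. Mark the coordinates of $\zeta^s$ with a bar. By (15), steps $q,q+1,\dots,s$ leave $Y_q$ unchanged. The $q$-th step is therefore $e^{\bar Y_q}r^q$.

For $q\ge1$ put $U_q=\max_{\ell\in I_q}e^{\bar y_\ell}$. Since $\bar y_\ell=\bar Y_q+o_\ell$ on $I_q$, (16) and (6) give

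$$\|\zeta^q-\zeta^{q-1}\|\le2\kappa U_q\le\kappa FU_q,\qquad U_q\ge e^{\bar Y_q}\ge e^RU_{q-1}.$$

Using (14), $e^R\ge2$ and (7), we find

$$\|\zeta^{q-1}\|\le\kappa F(U_0+\dots+U_{q-1})\le2\kappa FU_{q-1}\le2\kappa\eta\,e^{\bar Y_q}\le h^2e^{\bar Y_q}.\tag{17}$$

Let $\ell\in I_q$ with $q\ge1$. By (15), the steps after the $q$-th leave $\theta_\ell$ unchanged. Thus

$$\bar\theta_\ell=\theta_\ell(\zeta^{q-1})+e^{\bar Y_q}\theta_\ell(r^q).$$

Divide by $e^{\bar y_\ell}$ and use (16), (17) and $o_\ell\ge0$. The result is

$$|\bar\theta_\ell e^{-\bar y_\ell}-1|\le3h^2.\tag{18}$$

For $\ell\in I_0$, (18) follows from (13) and the definition of $P$.

*Step 4: making the point exact.* For $\ell\notin S$, replace $\bar y_\ell$ by $\log\bar\theta_\ell$. Since $3h^2\le1/8$, (18) shows that this is defined and changes $\bar y_\ell$ by at most $6h^2$. For $\ell\in S$, replace $\bar\theta_\ell$ by $e^{\bar y_\ell}$. By (4), this change is at most $e^{-R}$.

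The resulting point $\tilde x$ is exact. Each $w_j$ has changed by at most $6\beta h^2+\gamma e^{-R}\le\epsilon/2$. Since $w\le\omega$ at $\zeta^s$, the lemma follows. □

### 4.3 The Duality Theorem

**Theorem 4.3.** *For every program PTP and every $0<\epsilon\le1$,*

$$\min\big\{e^{1/\epsilon},\ e^{-\epsilon}M(\epsilon)-e^{-1/\epsilon}\big\}\ \le\ V_\epsilon\ \le\ \underline M\ \le\ M.\tag{19}$$

*Consequently $V_\epsilon\to\underline M$ as $\epsilon\downarrow0$, whether $\underline M$ is zero, positive or infinite. The number of programs DP($\sigma$) is at most*

$$\Big(10(p+1)^2R\sqrt{\beta/\epsilon}\Big)^p.$$

*For a fixed primal program this is $O(\epsilon^{-p/2}\log^p(2/\epsilon))$.*

*Proof.* We first show that $V_\epsilon\le\underline M$. Let $0\le\mu<\mu_1<V_\epsilon$; if $V_\epsilon=0$ there is nothing to prove. For each pattern choose a dual feasible point of value at least $\mu_1$. Let $\Lambda$ be the largest of the finitely many sums $\sum_{k\ge1}\lambda_k$ that occur. Choose $0<\rho\le1$ with $(1+\mu_1)e^{-\Lambda\rho}\ge1+\mu$.

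Let $x$ be exact, with $G_k(x)\le e^\rho$ for $k\ge1$. If $G_0(x)>e^{1/\epsilon}$, then $G_0(x)>\mu$. Otherwise $w(x)\le c\mathbf 1$, and Lemmas 4.1 and 3.1(i) give

$$1+G_0(x)\ge(1+\mu_1)e^{-\Lambda\rho}\ge1+\mu.$$

Hence $\underline M\ge M(\rho)\ge\mu$, as required.

For the left inequality we may assume $V_\epsilon<e^{1/\epsilon}$. Then $V_\epsilon=V_\sigma$ for some $\sigma$. Given $\mu>V_\sigma$, take $X$ from Lemma 3.1(ii) with $\rho=\epsilon/4$, and take $\tilde x$ from Lemma 4.2. Since $C_je^{-c}\le e^{-1-1/\epsilon}/n$,

$$G_k(\tilde x)\le e^{\epsilon/2}\big(G_k(x)+e^{-1-1/\epsilon}\big),\qquad k=0,\dots,K.$$

Now $e^{-1-1/\epsilon}\le\epsilon/e^2\le\epsilon/4$. For $k\ge1$ this gives

$$G_k(\tilde x)\le e^{\epsilon/2}(e^{\epsilon/4}+\epsilon/4)\le e^\epsilon.$$

Therefore $M(\epsilon)\le G_0(\tilde x)\le e^\epsilon\mu+e^{-1/\epsilon}$. Letting $\mu\downarrow V_\epsilon$ completes the proof of (19). Its left side tends to $\underline M$.

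It remains to count patterns. Each index is either placed in $S$, or receives one of at most $p+1$ labels $q$ and one of at most $(p+1)R/h+2$ grid values. Since $R/h\ge4$, the number of choices per index is at most

$$2(p+1)^2R/h\le10(p+1)^2R\sqrt{\beta/\epsilon}.$$

Finally, $R=O(\log(2/\epsilon))$ for a fixed program. □

The inequality $V_\epsilon\le\underline M$ does not use Hoffman's theorem, so it holds even if $\kappa\ge1$ is underestimated. For rational exponents, $\log\kappa$ can be taken polynomial in the length of $A,B,D$, by [14, Theorem 10.5] and Cramer's rule.

## 5. SOME PROPERTIES OF THE PURE DUAL

### 5.1 Infimum and Subinfimum

**Corollary 5.1.** *We have $V_\epsilon\to M$ in each of the following cases.*

(a) *There are no constraints, or more generally some $\bar z$ has $(A'\bar z)_j\le-1$ for all $j\notin\langle0\rangle$. If also $0<M<\infty$, then $V_\epsilon=M(1-O(\epsilon))$.*

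(b) *For some $\rho>0$, the set of $(\log t,\log\theta)$ with $g_0\le M$ and $g_k\le e^\rho$ for $k\ge1$ is bounded.*

*Moreover, for any PTP and all but finitely many real $\rho_0$, the pure dual values of the program with constraints $e^{-\rho_0}g_k\le1$ converge to its infimum.*

*Proof.* (a) Replacing $z$ by $z+\rho\bar z$ turns a point with $g_k\le e^\rho$ into a feasible one. Hence $M\le e^{\tau\rho}M(\rho)$ for $\rho>0$, where $\tau=\max_{j\in\langle0\rangle}(A'\bar z)_j$. Now apply (19).

(b) Suppose $\underline M<\mu<M$. There are points with $g_0\le\mu$ and $g_k\le e^{\rho_i}$, where $\rho_i\downarrow0$. In logarithmic coordinates they have a limit point. It is feasible and has $g_0\le\mu$, a contradiction.

For the last assertion, the function $1/(1+M(\rho))$, with $1/\infty=0$, is definable with parameters in the real exponential field. That structure is o-minimal by Wilkie's theorem [18]. A definable function of one variable in an o-minimal structure has finitely many discontinuities [16, Chapter 3]. At every other $\rho_0$, infimum and subinfimum agree. □

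Lidor's hypotheses alone do not imply $\underline M=M$.

**Example 5.2.** Minimize $\theta$ subject to $\theta^{-1}+t\le1$ and $\theta^2e^{1-\theta}\le1$. The first constraint forces $\theta>1$. The second then forces $\theta\ge\theta^*$, where $\theta^*>3$ solves $2\log\theta=\theta-1$. The program is superconsistent and attains $M=\theta^*$. But $M(\rho)=e^{-\rho}$ for $\rho>0$, so $\underline M=1$.

Such a gap cannot be closed by bounded multipliers. Suppose that every $(t,\theta)$ satisfies $g_0\prod_{k\ge1}g_k^{\lambda_k}\ge\mu$ for some $\lambda\ge0$ with $\sum\lambda_k\le\Lambda$, where $\lambda$ may depend on the point. Then $M(\rho)\ge\mu e^{-\Lambda\rho}$ for $\rho>0$, and so $\mu\le\underline M$. Theorem 4.3 therefore reaches, in the limit, every bound that such multipliers can prove.

### 5.2 The Size of the Dual

Suppose $0<M<\infty$. An *$\epsilon$-certificate of size $N$* is a family of $N$ convex sets in $x$-space with two properties:

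1. Their union contains every feasible exact point.
2. At every point of their union with $G_k\le1$ for all $k\ge1$, we have $G_0\ge(1-\epsilon)M$.

Branch and bound with convex relaxations in these coordinates produces such certificates, even if it uses auxiliary variables. So does a finite family of Lidor's dual vectors whose dual functions have maximum at least $(1-\epsilon)M$ at every feasible point. Indeed, each dual function is the exponential of an affine function of $x$.

**Theorem 5.3.** *For all integers $p\ge1$ and $r\ge2$ there is a superconsistent program with $p$ transcendental variables that attains its minimum $M=1$, has $M(\rho)=1-O(\rho)$ as $\rho\downarrow0$, and has the following property. For $0<\epsilon\le1/5$, every $\epsilon$-certificate has size at least*

$$\left\lfloor\frac{\epsilon^{-(1-1/r)/2}}{3\sqrt p}\right\rfloor^p.$$

*Proof.* Let

$$\Pi(u)=\sum_{i<r}\frac{u^i}{i!}+u^r\sum_{i\ge r}\frac1{i!}.$$

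Then $e^u\le\Pi(u)\le e^u+u^r$ on $[0,1]$, and $\Pi(1)=e$. With $u=\theta_1+\dots+\theta_p$, minimize $\Pi(u)e^{-u}$ subject to $u\le1$. This program is superconsistent and attains $M=1$ at $u=1$. Smoothness at $u=1$ gives $M(\rho)=1-O(\rho)$. Expanding $\Pi$ into monomials puts it in the form PTP, with

$$G_1=\sum_\ell e^{y_\ell},\qquad G_0=\Pi(G_1)\exp\Big(-\sum_\ell\theta_\ell\Big).$$

Let $J$ be the integer part in the statement. Consider the $J^p$ exact points with $\theta_\ell=9\epsilon i_\ell^2$, where $i_\ell\in\{1,\dots,J\}$. Each is feasible, since $\sum_\ell\theta_\ell\le\epsilon^{1/r}$.

Take two distinct such points, with coordinates $\theta$ and $\hat\theta$. At their midpoint in $x$-space, $G_1=\sum_\ell(\theta_\ell\hat\theta_\ell)^{1/2}$, and the $\theta$-coordinates have a sum $\bar u\le\epsilon^{1/r}$. Furthermore

$$\bar u-G_1=\tfrac12\sum_\ell\Big(\sqrt{\theta_\ell}-\sqrt{\hat\theta_\ell}\Big)^2\ge\tfrac92\epsilon.$$

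Thus $G_1\le1$ at the midpoint, and

$$G_0\le(e^{G_1}+G_1^r)e^{-\bar u}\le e^{-9\epsilon/2}+\epsilon\le1-\tfrac94\epsilon+\epsilon<1-\epsilon.$$

No set of an $\epsilon$-certificate can therefore contain two of the $J^p$ points. □

For these programs $g_0\le2$ on the feasible set. By Lemmas 3.1 and 4.1 and Theorem 4.3, the projections of the polyhedra $Q_\sigma$ form an $O(\epsilon)$-certificate. Since $r$ is arbitrary, the exponent $p/2$ in Theorem 4.3 cannot be lowered by any method that produces such certificates. We do not claim that the logarithmic factor is necessary.
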